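# LINE SEARCH CAN MAKE AN INTERIOR POINT TRAJECTORY METHOD DOUBLY EXPONENTIALLY SLOW ON BOX CONSTRAINED CONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yue, Liao and Qian solve box constrained convex quadratic programs by applying the explicit Euler scheme to an interior point trajectory with exponent $\gamma\ge\frac12$. From a start bounded away from the boundary, a short constant step reaches accuracy $\varepsilon$ in a number of iterations polynomial in the dimension $n$ and in $L/\varepsilon$, where $L$ bounds the data. We show that this guarantee is lost under a line search restricted to any fixed fraction of the step to the boundary. For $\gamma=\frac12$, we construct strictly convex programs with $O(n)$-bit integer entries on which exact line search, and Armijo backtracking with parameter at most $\frac12$, need more than $2^{2^{n/5}}$ iterations from the center of the box to reach accuracy $1$. We also prove a matching $2^{2^{O(n)}}$ upper bound. For every $\gamma>\frac12$, with real data and a start at a fixed distance from the boundary, exact line search can need $n^{\Omega(n)}$ iterations while $L/\varepsilon=2^{O(n)}$. All results assume exact arithmetic.

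**Key words:** *convex quadratic programming, interior point method, line search, iteration complexity*

**Mathematics Subject Classification:** *90C20, 90C51, 90C60*

## 1 Introduction

Consider the convex quadratic program
$$\min\ q(x)=\tfrac12x^TQx+c^Tx\qquad\text{s.t.}\quad 0\le x\le e,\tag{P}$$
where $Q\in R^{n\times n}$ is symmetric positive semidefinite and $e$ is the vector of ones. Its optimal value is $q^*$. For $\gamma\ge\frac12$, put
$$g=Qx+c,\qquad D=\operatorname{diag}\big((x_i(1-x_i))^{2\gamma}\big),\qquad d=-Dg.$$
Yue, Liao and Qian [12] prove that every interior trajectory of $\dot x=d(x)$ converges to a solution of (P). They compute with the Euler scheme
$$x^{k+1}=x^k+h_kd(x^k),\tag{1.1}$$
where $h_k$ is only required to keep the iterate interior and to decrease $q$. They report good results with $\gamma=\frac12$, but no iteration bound. We ask what bound is possible when $h_k$ comes from a line search.

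At an interior point with $g\neq0$, let
$$E=g^TDg,\qquad \bar h=\max\{h: 0\le x+hd\le e\},\qquad h^*=E/d^TQd\in(0,\infty].$$
Thus $h^*$ minimizes $q$ along the line.

**Definition 1.1.** Fix $\theta\in(0,1)$ and $\alpha\in(0,1]$. A run of (1.1) is a *long-step run* if, at every iterate,

- $h_k=\theta\bar h$ when $\theta\bar h\le h^*$, and
- $\alpha h^*\le h_k\le\min\{\theta\bar h,(2-\alpha)h^*\}$ otherwise.

*Exact line search*, $h_k=\min\{\theta\bar h,h^*\}$, is the case $\alpha=1$. Armijo backtracking from $\theta\bar h$, with sufficient decrease parameter at most $\frac12$, also gives long-step runs.

Three lines of earlier work are relevant.

(i) *Convergence rates.* The trajectory is a Hessian Riemannian gradient flow, whose objective values are controlled by a Bregman distance [3]. Tseng, Bomze and Schachinger [11] prove asymptotic rates on quadratic programs for a line search method whose direction, for $\gamma=\frac12$ and (P) in standard form, is $d$. Their constants depend on the instance. Further rates appear in [6], where the steps are bounded through a global Lipschitz constant and so are not long steps.

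(ii) *Slow escape from the boundary.* Chen, Li and So [8] show that Bregman methods can stagnate for arbitrarily long. Their examples use a start very near the boundary or a nonconvex objective. Exponential and doubly exponential bounds for regularized learning in potential games, a nonconvex setting, are proved in [4].

(iii) *Long paths.* Log-barrier path-following methods can need exponentially many iterations on linear programs with very large coefficients [2]. Symmetric Hopfield networks can have exponential transients [10].

None of these gives a superpolynomial lower bound for (1.1) on (P) from a well-centered start. With $L=\|Q\|_\infty+\|c\|_\infty$, we prove the following.

(a) For $\gamma=\frac12$, one family of strictly convex instances with $O(n)$-bit integer entries forces every long-step run from $e/2$ to take more than $2^{2^{n/5}}$ iterations to reach accuracy $1$, once $n\ge n_0(\theta,\alpha)$ (Theorem 3.8).

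(b) This doubly exponential order is exact for $Q\succeq I$ and data of that size (Theorem 2.2).

(c) For every $\gamma>\frac12$, exact line search has no iteration bound polynomial in $n$ and $L/\varepsilon$, even from starts at a fixed distance from the boundary (Theorem 4.2).

A short constant step does have such a polynomial bound for every $\gamma\ge\frac12$ (Theorem 2.1). The slowdown is therefore caused by the step rule.

Section 2 contains the upper bounds. Sections 3 and 4 contain the lower bounds, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $C$ is a large constant that may change between occurrences. We call $t_k=\sum_{l<k}h_l$ the *time* of iterate $k$. The *length* of a set of steps is the sum of their step sizes. Multiplying $q$ by a positive constant divides all times by that constant and preserves the iterates of a long-step run.

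## 2 Upper Bounds for the Euler Scheme

We have $\bar h,h^*\ge1/L$ and $q(x)-q(x+hd)=hE(1-h/(2h^*))$. Hence every long-step run satisfies
$$q(x^k)-q(x^{k+1})\ge\tfrac\alpha2h_kE_k,\qquad h_k\ge\min\{\theta,\alpha\}/L.\tag{2.1}$$

Our first result is a routine discretization of the Bregman distance argument of [3].

**Theorem 2.1.** *Let $\gamma\ge\frac12$, $x^0\in[\eta,1-\eta]^n$ with $\eta>0$, and $0<\varepsilon\le nL$. There is $C=C(\gamma,\eta)$ such that (1.1) with the constant step $h=\varepsilon/(CnL^2)$ reaches $q-q^*\le\varepsilon$ in $O((nL/\varepsilon)^{2\gamma+2})$ iterations.*

*Proof.* Let $x^*$ solve (P). Put $\varepsilon'=\varepsilon/(3nL)$ and $x'=(1-\varepsilon')x^*+\varepsilon'e/2$, so that $q(x')\le q^*+\varepsilon/3$. Define
$$V(x)=\sum_i\int_{x_i'}^{x_i}\frac{s-x_i'}{(s(1-s))^{2\gamma}}\,ds.$$
Then $V\ge0$ and $V(x^0)=O(n\varepsilon'^{-2\gamma})$. Along one step, $x_i$ changes by at most $hL$, and $x_i(1-x_i)$ changes by a factor $1+O(hL)$. Thus
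$$V(x^{k+1})-V(x^k)=-hg^T(x^k-x')+O(nh^2L^2)\le-h\big(q(x^k)-q^*-2\varepsilon/3\big).$$
So $q(x^k)-q^*>\varepsilon$ can hold for at most $3V(x^0)/(h\varepsilon)$ initial steps. □

**Theorem 2.2.** *Let $\gamma=\frac12$, $\varepsilon>0$ and $Q\succeq\mu I$ with $\mu>0$. Every long-step run from $e/2$ reaches $q-q^*\le\varepsilon$ within*
$$\exp\big((2^nL/\min\{\mu,\varepsilon\})^{C}\big)$$
*iterations, where $C=C(\theta,\alpha)$.*

*Proof.* Scale so that $L=1$, and assume $\varepsilon\le1$. For each of the $3^n$ faces of the box, call the minimizer of $q$ on its affine hull a *face point*. Define $\varrho,\eta$ by $3^{n+2}\varrho=\varepsilon/(2n)$ and $\varrho=5n\eta/\mu$.

Call a step *small* if it decreases $q$ by at most $\omega=\alpha\min\{\theta,\alpha\}\eta^3/2$. At most $n/\omega$ steps are not small.

At a small step, (2.1) gives $E\le\eta^3$, so each $i$ has $D_{ii}\le\eta$ or $|g_i|\le\eta$. Round the coordinates of the first kind to $0$ or $1$. Each moves by at most $2\eta$, and the remaining gradient components are then at most $3\eta$ in modulus. By strong convexity, $x^k$ is within $\varrho$ of a face point. Also,
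$$\mu\|x^{k+1}-x^k\|^2\le2h_kE_k\le4\omega/\alpha\le\mu\varrho^2.$$
Hence the starting points of consecutive small steps stay within $3^{n+2}\varrho=\varepsilon/(2n)$ of the first one.

Suppose such a stretch starts at index $k$ with $q(x^k)-q^*>\varepsilon$. By convexity, $g_i(x_i-x_i^*)>\varepsilon/n$ for some $i$. By symmetry assume $g_i<0$. Throughout the stretch, both $-g_i$ and $1-x_i$ are at least $\varepsilon/(2n)$. So each step multiplies $x_i$ by at least $1+\varepsilon^2/(Cn^2)$.

Since $x_i^k\ge(1-\theta)^k/2$, the stretch has at most $Cn^2\varepsilon^{-2}(k+1)$ steps. The total count is therefore at most $(Cn^2\varepsilon^{-2})^{n/\omega+1}$. □

## 3 A Doubly Exponential Lower Bound for $\gamma=\frac12$

In this section $\gamma=\frac12$, so that $1/\bar h=\max_i\max\{(1-x_i)g_i,-x_ig_i\}$. Implied constants depend only on $\theta$ and $\alpha$.

Put $\ell(x)=\log\frac{x}{1-x}$. One step changes $\ell(x_i)$ by
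$$\Delta\ell=\log(1-h(1-x_i)g_i)-\log(1+hx_ig_i).\tag{3.1}$$
Both arguments are at least $1-\theta$. It follows that $\Delta\ell$ has the sign of $-g_i$, and
$$\log(1+h|g_i|)\le|\Delta\ell|=O(h|g_i|),\qquad \Delta\ell=-hg_i+O(h^2g_i^2).\tag{3.2}$$

Informally, we tie two variables near the boundary together and push one inward and the other outward. By (3.1), the outward one moves faster, by the factor
$$\rho=\frac{-\log(1-\theta/10)}{\log(1+\theta/10)}\in(1,2).$$
Each reversal of the push then multiplies the logarithmic distance of the pair from the center by $\rho$. A counter made of such pairs produces exponentially many reversals.

The effect of the concavity of the logarithm on discrete replicator dynamics was observed in [9]. Counters in gradient-like systems appear in [10], and piecewise linear limits of mirror flows in [5].

### 3.1 A convex counter

**Lemma 3.1.** *There is an absolute integer $C_0$ with the following property. For $m\ge3$, put*
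$$N=C_0^m,\qquad r=2m+3,\qquad M=2^{m-2}-1.$$
*There are a symmetric integer $r\times r$ matrix $P\succeq I$ and a continuous piecewise linear map $\psi:[0,T]\to R^r$, with $\psi(0)$ integral, that satisfy (i)–(iii). Here $\hat y_i(\nu)=1$ if $\psi_i(\nu)>0$, and $\hat y_i(\nu)=0$ otherwise.*

*(i) $\dot\psi=-P\hat y$ almost everywhere, and $M$, $T$, $r\|P\|$, $\max\|\psi\|_1$ are at most $N$.*

*(ii) $\psi_r\ge1$ and $\psi_1(0)\ge1$. The zeros of $\psi_1$ are integers $1\le\nu_1<\dots<\nu_M\le T-1$. It changes sign at each, and $|\psi_1(\nu)|\ge\min\{1,\min_j|\nu-\nu_j|\}$.*

*(iii) If $|\nu-\nu_j|\le\frac12$, then $|\psi_i(\nu)|\ge\frac12$ for $i\ge2$. Moreover, $(-1)^j(Py)_1\le-2$ whenever $y_1\in[0,1]$ and $y_i=\hat y_i(\nu)$ for $i\ge2$.*

*Proof.* For variables $b_j^\pm$, put $a_j=2(b_j^++b_j^-)-1$ and $f_j=b_j^+-b_j^-$. Treating $a_{m+1}$ as a parameter, define
$$J=a_0^2+\sum_{j=0}^m64^j\big[f_j^2+(f_j-8a_{j+1})^2+2a_{j+1}^2\big].$$
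For $1\le j\le m$,
$$64^{-j}\,\partial J/\partial b_j^\pm=\pm4f_j\mp16a_{j+1}+\tfrac{33}8a_j-\tfrac12f_{j-1}.\tag{3.3}$$
For $j=0$, the last two terms are replaced by $4a_0$.

Evaluate (3.3) along the following periodic pattern, defined for $0\le j\le m+1$ with $i$ ranging over the integers:

- $b_j^-(\nu)=1$ on the intervals $2^j(16i+3,16i+7)$, and $0$ elsewhere;
- $b_j^+(\nu)=1$ on the intervals $2^j(16i+11,16i+15)$, and $0$ elsewhere.

Then $a_{j+1}=1$ on $2^j(16i+6,16i+14)$ and $a_{j+1}=-1$ elsewhere.

On an interval where $b_j^\pm=1$, the means of $\pm f_j,\ \pm a_{j+1},\ a_j,\ f_{j-1}$ are $1,\frac12,1,\frac14$. So (3.3) has mean zero there, and so does its version for $j=0$. It also has mean zero over the period $16\cdot2^j$. Its sign is that of $\mp a_{j+1}$, and its modulus is at least $7$.

Consequently $-\partial J/\partial b_j^\pm$ has a periodic primitive $\psi_j^\pm$ that vanishes at the endpoints of these intervals. It rises once and falls once in each period, with its maximum inside the interval. Thus it is positive exactly where $b_j^\pm=1$, and its modulus is at least the distance to its zeros. The zeros have the form $2^j(4i+3)$, and no two primitives share one.

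Restrict to $[6\cdot2^m+4,\ 8\cdot2^m]$, where $a_{m+1}=1$, and translate this interval to $[0,T]$. Its endpoints are not zeros. Take $b_0^-$ as the first coordinate. It starts at $1$ and switches $M$ times. At each switch $b_0^+=0$, so $\partial J/\partial b_0^-=12b_0^--4+16a_1$. This gives (iii).

With $a_{m+1}=1$, write $J=\frac12b^TP'b+c'^Tb+\text{const}$. The data are integral and $P'\succeq2I$. Put
$$P=\begin{pmatrix}P'&c'\\c'^T&1+\|c'\|^2\end{pmatrix}\succeq I,\qquad \hat y_r\equiv1.$$
Let $\psi_r$ be a primitive of $-(P\hat y)_r$ with a large enough integer initial value. All quantities are $2^{O(m)}$. □

### 3.2 The amplifying block

Let $m$ be sufficiently large, and set
$$\beta=N^{-14},\quad\delta=N^{-20},\quad\Lambda=N^{60},\quad K=N^{200},\quad\kappa\in\{1,K\}.$$
A *block* has the $2r$ variables $z$, $y_1$ and $(u_i,v_i)$ for $2\le i\le r$. Put
$$y_i=\tfrac12(u_i+v_i),\qquad s=2y_1-y_r,\qquad w_i=\Lambda(u_i-v_i)+s/10.$$
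Let $\xi$ be a further vector of variables, and let $\tau$ be the average of some of its coordinates. Define
$$B=\frac\delta2y^TPy+\frac1{2\Lambda}\sum_{i=2}^rw_i^2+zy_r-\beta\tau\psi(0)^Ty+Kz^2+\kappa z\tau+\kappa\tau^2.$$
Young's inequality gives, for all real arguments,
$$B\ge\frac\delta4\|y\|^2+\frac1{2\Lambda}\sum_iw_i^2+\frac K4z^2+\frac\kappa4\tau^2.\tag{3.4}$$

We study a long-step run from the center for
$$q=F(\xi)+B+H.$$
Here $F$ and $H$ are convex quadratics that are nonnegative on the box. The function $H$ may involve $\xi$ and additional variables, and it depends on the block variables only through their sum. Let $I_k=\sum_{l<k}h_l\tau_l$. Call step $k$ *calm* if $E_k\le N^{-300}$.

**Assumption 3.2.**

*(A1) On the box, $H,\|\nabla H\|,\|\nabla^2H\|\le N^{-2000}$ and $F\le N^{251}$. Also, $F\le2$ when $\kappa\tau\le3\Lambda$.*

*(A2) $\kappa\tau_k\ge\frac13$ whenever $t_k\le N^{700}$.*

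*(A3) There is $k_1$ with $t_{k_1}\ge N^{700}$ and $I_k\ge t_k/N$ for all $k\le k_1$.*

*(A4) If $k\ge k_1$ is calm and $h_0,\dots,h_{k-1}\le8$, then at $x^k$*
$$\kappa\tau\le N^{-12},\qquad\|\nabla F\|\le1/N,\qquad\|D^{1/2}\nabla^2F\,D^{1/2}\|\le1/N.$$

This assumption is in force until Subsection 3.4, where we verify it.

Define $\sigma,G\in R^r$ by $\sigma_1=\ell(y_1)$ and $G_1=g_{y_1}$, and for $i\ge2$ by
$$\sigma_i=\ell(u_i)+\ell(v_i),\qquad G_i=g_{u_i}+g_{v_i}.$$
With $e_i$ denoting the unit vectors, differentiation gives
$$g_{u_i}=\tfrac12G_i+w_i,\qquad g_{v_i}=\tfrac12G_i-w_i,\qquad g_z=y_r+2Kz+\kappa\tau+O(N^{-2000}),$$
$$G=\delta Py-\beta\tau\psi(0)+ze_r+\frac{\sum_iw_i}{10\Lambda}(2e_1-e_r)+O(N^{-2000}).$$
By *logits* we mean $\ell(y_1),\ell(u_i),\ell(v_i)$. Call $k$ *admissible* if $\kappa\tau+y_r\ge\frac13$ at $x^0,\dots,x^k$.

**Lemma 3.3.** *Let $k$ be admissible. Then $h_k\le8$ and $z_k\le\frac12\exp(-t_k/8)$. At both $x^k$ and $x^{k+1}$,*
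$$w_i=O(N^{30}),\qquad u_i-v_i=O(N^{-30}).$$
*Step $k$ changes each logit by $O(N^{30}h_k)$. The admissible steps that are not calm have total length at most $N^{552}$, and they move each logit by at most $N^{583}$ in total.*

*Proof.* At admissible indices $g_z\ge\frac14$. Hence $z$ decreases from $\frac12$ and $(1-z)g_z\ge\frac18$. This gives the first two bounds.

Put $X=\Lambda(u_i-v_i)$. One step has the form
$$X^+=(1-\lambda)X-\lambda\big(s/10+\vartheta G_i/2\big),\qquad\lambda=h\Lambda(D_{u_i}+D_{v_i}),\quad|\vartheta|\le1.$$
If $|X|\le2$ for all pairs, then $|G_i|\le2$. So $|X|\le2$ persists as long as $h\Lambda\le1$.

Consider the first admissible index with $h\Lambda>1$, if there is one. There $g_z<2\Lambda$, so $2Kz+\kappa\tau\le3\Lambda$. This gives $F\le2$, $B\le2$ and $q\le5$. From then on, monotonicity of $q$ and (3.4) give $w_i^2\le10\Lambda$.

The remaining claims follow from (3.2), (2.1) and $q(x^0)\le2N^{251}$. □

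In particular, at admissible indices with $t_k\ge N$,
$$G=\delta Py-\beta\tau\psi(0)+O(N^{-29})=O(N^{-13}).\tag{3.5}$$
Let $\mathbf 1[\cdot]$ denote an indicator. One logit of pair $i$ has the sign of $\sigma_i$ and at least half its modulus. So, wherever Lemma 3.3 applies,
$$\big|y_i-\mathbf 1[\sigma_i>0]\big|\le\exp(-|\sigma_i|/2)+O(N^{-30}).\tag{3.6}$$
This also holds for $i=1$.

Put $\mu_i^+=\min\{v_i,1-u_i\}$ and $\mu_i^-=\min\{u_i,1-v_i\}$. For a sign $\varsigma$, call pair $i$ *$\varsigma$-settled* if $\mu_i^\varsigma\ge(1-\theta)N^{-70}$.

**Lemma 3.4.** *The following hold at admissible indices with $t_k\ge N$.*

*(i) At a calm step, each pair is of one of two kinds. Either it is resting, meaning $|w_i|\le|G_i|+N^{-100}$, or it is free, meaning that $u_i,v_i$ are within $2N^{-100}$ of the same endpoint and $w_i=s/10+O(N^{-40})$.*

*(ii) While $\varsigma s\ge\frac12$, a $\varsigma$-settled pair remains so. Any other pair becomes $\varsigma$-settled within time $O(|\ell(u_i)|+|\ell(v_i)|+1)$.*

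*(iii) If step $k$ is calm and all pairs are $\varsigma$-settled, then*
$$\sigma^{k+1}-\sigma^k=-h_k\big(\delta Py^k-\beta\tau_k\psi(0)\big)+O(N^{-26}h_k).$$

*Proof.* (i) If $D_{u_i}$ or $D_{v_i}$ exceeds $N^{-100}$, the corresponding gradient component has modulus at most $N^{-100}$. The pair is then resting. Otherwise both variables are within $2N^{-100}$ of an endpoint, and it is the same endpoint by Lemma 3.3.

(ii) By symmetry take $\varsigma=+$. No step multiplies $\mu_i^+$ by less than $1-\theta$. If $\mu_i^+\le N^{-70}$, then $w_i\ge\frac1{20}-N^{-10}$. By (3.5), $g_{u_i}\ge\frac1{25}$ and $g_{v_i}\le-\frac1{25}$. By (3.2), both $\ell(v_i)$ and $\ell(1-u_i)$ then increase by at least $h_k/50$.

(iii) A settled pair is not free, so it is resting. Apply (3.2) and (3.5). □

### 3.3 Loading, amplification and tracking

**Lemma 3.5.** *Put $A_0=\beta I_{k_1}\ge N^{685}$. Then $k_1$ is admissible, all pairs are $+$-settled at $k_1$, and*
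$$\|\sigma^{k_1}/A_0-\psi(0)\|=O(N^{-4}).$$

*Proof.* Consider $k\le k_1$ such that all earlier indices are admissible. By (3.2) and (A3),
$$\sigma_1^k=\beta I_k\psi_1(0)+O(N^{-19}t_k)\ge\tfrac12N^{-15}t_k.$$
So $s\ge\frac12$ from time $N^{16}$ on. At that time the logits are $O(N^{46})$, so all pairs are $+$-settled from time $N^{47}$ on. Lemmas 3.3 and 3.4(iii) give
$$\sigma^k=\beta I_k\psi(0)+O(N^{-19}t_k+N^{584}).$$
For $t_k\ge N^{700}$, this and (3.6) give $y_r\ge\frac34$. Together with (A2), admissibility follows by induction. Now take $k=k_1$ and use (A3). □

The next lemma shows that one reversal of $s$ multiplies $\sigma$ by $\rho$, up to a small error.

**Lemma 3.6.** *Let $k'\ge k_1$ be admissible, $A\ge A_0$, $|\nu-\nu_j|\le\frac14$ and $\varsigma=(-1)^j$. Suppose that at $k'$ all pairs are $(-\varsigma)$-settled and*
$$\|\sigma^{k'}/A-\psi(\nu)\|\le1/N,\qquad\sigma_1^{k'}=O(1).$$
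*Let $k''$ be the first index with $t_{k''}\ge t_{k'}+N^2A$. Then $k''$ is admissible, all pairs are $\varsigma$-settled at $k''$, and*
$$\varsigma\sigma_1^{k''}\ge N^{600},\qquad\|\sigma^{k''}-\rho\sigma^{k'}\|=O(N^{-9}A).$$

*Proof.* We treat $\varsigma=+$. In the other case, interchange $u_i$ and $v_i$ and reverse the signs of $s$ and $\sigma_1$. For $i\ge2$ put
$$\pi_i=\begin{cases}\ell(u_i)+\rho\,\ell(v_i)&\text{if }\hat y_i(\nu)=0,\\ \rho\,\ell(u_i)+\ell(v_i)&\text{if }\hat y_i(\nu)=1.\end{cases}$$
At $k'$ the pair is near the endpoint $\hat y_i(\nu)$ and is $(-)$-settled. So the logit with coefficient $1$ is $O(\log N)$, and
$$\pi_i^{k'}=\rho\sigma_i^{k'}+O(\log N).\tag{3.7}$$

We prove by induction on $k\in[k',k'']$ that $|\pi_i^k-\pi_i^{k'}|\le A/10$. While this holds, $\pi_i$ keeps its sign and $|\pi_i|\ge A/5$, by Lemma 3.1(iii). Hence one member of each pair is within $\exp(-A/15)$ of $\hat y_i(\nu)$. It follows that $y_i=\hat y_i(\nu)+O(N^{-30})$ for $i\ge2$, and that $k$ is admissible.

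*The signal reverses quickly.* At calm steps, (A4) and (3.5) give $G=\delta Py+O(N^{-25})$. So $G_1\le-\delta$ by Lemma 3.1(iii). Therefore
$$\sigma_1^k\ge\tfrac\delta2(t_k-t_{k'})-N^{584}.\tag{3.8}$$
In particular, $s=1+O(N^{-30})$ once $t_k-t_{k'}\ge N^{605}$.

*Later calm steps equal $\theta\bar h$.* Consider a calm step with $t_k-t_{k'}\ge N^{605}$. We have $(1-z)g_z=1+O(N^{-12})$. By (A1), (A4) and Lemma 3.4(i), every other gradient component has modulus at most $\frac12$. Hence $\bar h=1+O(N^{-12})$.

Also $\Lambda|u_i-v_i|\le|w_i|+|s|/10\le\frac15+o(1)$. One member is exponentially close to an endpoint, so $\Lambda(D_{u_i}+D_{v_i})\le\frac15+o(1)$. By Cauchy–Schwarz,
$$(d_{u_i}-d_{v_i})^2\le(D_{u_i}+D_{v_i})(D_{u_i}g_{u_i}^2+D_{v_i}g_{v_i}^2).$$
Thus the terms $w_i^2/(2\Lambda)$ contribute at most $(\frac25+o(1))E$ to $d^TQd$.

All other terms contribute $o(E)$. This follows from (A1), (A4) and the bounds $\|d\|^2\le E$, $d_z^2\le zE$ and $d_\tau^2\le\tau E$, where $d_\tau$ is the derivative of $\tau$ along $d$. So $h^*\ge2$, and Definition 1.1 forces
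$$h_k=\theta\bar h=\theta+O(N^{-12}).$$

*These steps nearly preserve $\pi_i$.* For a resting pair, both logits change by $O(N^{-19}h_k)$. For a free pair, (3.1) shows that $(\ell(u_i),\ell(v_i))$ changes, up to $O(N^{-12})$, by
$$\big(\log(1-\tfrac\theta{10}),\ \log(1+\tfrac\theta{10})\big)\ \text{ near }0,\qquad\big(-\log(1+\tfrac\theta{10}),\ -\log(1-\tfrac\theta{10})\big)\ \text{ near }1.$$
By the definition of $\rho$, the change in $\pi_i$ is $O(N^{-12}h_k)$ in every case. Adding the initial period and the steps that are not calm, we get
$$|\pi_i^k-\pi_i^{k'}|=O(N^{-10}A+N^{635})=O(N^{-10}A).\tag{3.9}$$
This closes the induction.

At time $t_{k'}+N^{605}$ the logits are $O(NA)$. By Lemma 3.4(ii), all pairs are $+$-settled at $k''$. There the logit with coefficient $\rho$ is $O(\log N)$, so $\pi_i^{k''}=\sigma_i^{k''}+O(\log N)$. Finally, $\sigma_1^{k''}=O(N^{-17}A)$. The conclusions follow from (3.7)–(3.9). □

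**Theorem 3.7.** *Under Assumption 3.2, for $m$ sufficiently large, there is an index $k$ with*
$$k\ge\rho^M,\qquad t_k\ge\rho^M,\qquad q(x^k)\ge\delta/16.$$

*Proof.* Starting at $k_1$, we maintain a scale $A=A_0$, a clock $\nu=0$ and a sign $\varsigma=+$, updated as follows.

- If $\varsigma\sigma_1^k\ge2$, call step $k$ *ordinary* and advance $\nu$ by $\eta_k=\delta h_k/A$.
- Otherwise open a *window* $[k',k'']$ with $k'=k$, as in Lemma 3.6. The clock stops during the window. At its end, replace $A$ by $\rho A$ and $\varsigma$ by $-\varsigma$.

We stop after $M$ windows. Put $\Delta=\sigma/A-\psi(\nu)$. We prove by induction that the $j$th window opens with $|\nu-\nu_j|\le\frac14$, and that every index not interior to a window is admissible, has all pairs $\varsigma$-settled, and satisfies $\|\Delta\|\le1/N$. Lemma 3.5 starts the induction.

The bound on $\Delta$ gives $y_r\ge\frac34$, hence admissibility. It also gives $\varsigma s\ge\frac12$ at ordinary steps, so the pairs stay settled.

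*Position of the windows.* After window $j$ we have $\varsigma\sigma_1\ge N^{600}$. While $\nu\le\nu_j+\frac14$, calm steps increase $\varsigma\sigma_1$, by Lemma 3.1(iii). The other steps decrease it by at most $N^{583}$ in total. So no window opens.

The bound on $\Delta$ and Lemma 3.1(ii) exclude a window for $\nu\in[\nu_j+\frac14,\nu_{j+1}-\frac14]$, and initially for $\nu\in[0,\nu_1-\frac14]$. They force one by the time $\nu$ first exceeds $\nu_{j+1}+\frac18$. The step before an opening is ordinary and changes $\sigma_1$ by $O(1)$. So $\sigma_1=O(1)$ at the opening, and Lemma 3.6 applies.

*The bound on $\Delta$.* We use the contraction argument for monotone evolution equations [7]. At an ordinary step,
$$\Delta^{k+1}=\Delta^k-P\int_\nu^{\nu+\eta_k}\big(y^k-\hat y(\nu')\big)\,d\nu'+\epsilon_k.$$
If the step is calm, Lemma 3.4(iii) and (A4) give $\|\epsilon_k\|=O(N^{-5}\eta_k)$. Otherwise $\|\epsilon_k\|=O(N^{31}h_k/A)$. Hence $\sum_k\|\epsilon_k\|=O(N^{-4})$.

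For $\nu'\in[\nu,\nu+\eta_k]$ we have
$$\langle\sigma^k/A,\ y^k-\hat y(\nu')\rangle\ge-O(N^{-29}),\qquad\langle\psi(\nu'),\ \hat y(\nu')-y^k\rangle\ge0.$$
The first inequality follows from (3.6), and the second from the definition of $\hat y$. Also $\|\psi(\nu')-\psi(\nu)\|\le N\eta_k$.

Therefore $V=\Delta^TP^{-1}\Delta$ increases by at most $O(N^{-29}\eta_k+\|\epsilon_k\|)$ in an ordinary step. By Lemma 3.6, it increases by $O(N^{-9})$ across a window. Summing gives $V=O(N^{-4})$, so $\|\Delta\|^2\le NV=O(N^{-3})$. This closes the induction.

The last window has length at least $N^2A_0\rho^{M-1}$, and its steps are at most $8$. At its end $y_r\ge\frac34$, so $q\ge\delta/16$ by (3.4). □

### 3.4 Starting from the center

We now stack three blocks. The slow progress of each block supplies Assumption 3.2 for the next one.

**Theorem 3.8.** *There is an absolute constant $C$ such that, for every sufficiently large $n$, there is an instance of (P) with integer data satisfying*
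$$Q\succeq I,\qquad c>0,\qquad L\le2^{Cn},$$
*with the following property. For all $\theta,\alpha$ and $n\ge n_0(\theta,\alpha)$, every long-step run with $\gamma=\frac12$ from $e/2$ satisfies*
$$q(x^k)-q^*>1\qquad\text{for all }k\le2^{2^{n/5}}.$$

The unique solution of this instance is $x^*=0$, and it is strictly complementary.

*Proof.* Put
$$m_3=\lfloor2n/9\rfloor,\qquad m_2=\lceil2\log_2m_3\rceil,\qquad m_1=\lceil2\log_2m_2\rceil.$$
A subscript $b$ refers to the block with parameter $m_b$. For $b=2,3$ and large $n$,
$$N_{b-1}=N_b^{o(1)},\qquad\rho^{M_{b-1}}\ge N_b^{950}.\tag{3.10}$$

Let $R=N_1^{701}$. Take $R$ variables $\zeta_l$ with average $\tau_1$, and $N_1R$ variables $\zeta_l'$ with average $\tau'$. Define
$$q_0=\frac{\|\zeta\|^2}{2R}+\frac{\|\zeta'\|^2}{2N_1R}+\frac{\tau_1\tau'}2,\qquad q_1=q_0+B_1,\qquad q_b=N_b^{250}q_{b-1}+B_b\quad(b=2,3).$$
Block 1 uses $\tau=\tau_1$ and $\kappa=1$. Block $b\ge2$ uses $\kappa=K_b$, and its $\tau$ is the average of all variables of $q_{b-1}$.

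By (3.4), $q_b$ is a quadratic form whose Hessian eigenvalues lie in $[N_b^{-C},N_b^C]$. It has at most $N_b^C$ variables. Since $N_1$ is polylogarithmic in $n$, the form $q_3$ has $4m_3+o(n)\le n$ variables. Add variables $\tilde x$ to reach dimension $n$, and put
$$q=q_3+N_3^{-2002}\big(e^Tx+\tfrac12\|\tilde x\|^2\big).$$

For each $b$, a positive multiple of $q$ has the form $F+B_b+H$. Here $F=q_0$ if $b=1$, and $F=N_b^{250}q_{b-1}$ otherwise. For $b<3$, the value and derivatives of $H$ are $O(N_{b+1}^{-49})$. So all requirements on $H$ hold. We verify the rest of Assumption 3.2 in this normalization, writing $N=N_b$.

*Block 1.* We have $F\le\frac32$, and the gradient and Hessian of $F$ have norm at most $1/N$. By symmetry, all $\zeta_l$ equal $\tau$ and all $\zeta_l'$ equal $\tau'$ along the run. Their gradient components satisfy
$$\big|Rg_\zeta-(3\tau+\tau'/2+z)\big|\le2N^{-13},\qquad|g_{\zeta'}|\le2/(NR).$$
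Thus $|\tau_k-\frac12|\le5t_k/(4R)$, and $\tau_k\ge\frac13$ for $t_k\le R/8$. This gives (A2).

Let $k_1$ be the first index with $t_{k_1}\ge\sqrt N R$. Before it, $\tau'\ge\frac14$ and $g_\zeta\ge1/(10R)$. So $\tau$ decreases and $h_k\le20R$. Since $I_k\ge\frac13\min\{t_k,R/8\}$, (A3) follows.

The same gradient bound gives $\tau_{k_1}\le\exp(-\sqrt N/20)$. Afterwards, $\tau$ decreases whenever $\tau\ge N^{-13}$, and a step with $h_k\le8$ at most doubles it. This gives (A4).

*Blocks 2 and 3.* By (3.10), on the box we have $\|\xi\|_1\le N\tau$ and
$$N^{249}\tau^2\le F\le N^{251}\tau^2,\qquad\|\nabla F\|,\ \|D^{1/2}\nabla^2F\,D^{1/2}\|\le N^{251}\tau.\tag{3.11}$$
This gives (A1).

Let $k_1$ be the first index with $\tau<1/N$. It exists by Theorem 2.2. From $k_1$ on, $q\le2N^{249}$. In the normalization of block $b-1$, this reads $q\le2/N<\delta_{b-1}/16$. So $k_1$ comes after the index that Theorem 3.7 gives for block $b-1$. Hence
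$$t_{k_1}>N^{-250}\rho^{M_{b-1}}\ge N^{700},$$
and (A2) and (A3) follow.

For $k\ge k_1$ we have $q_{b-1}(\xi)\le2/N$, so every $\xi_i\le\frac12$. Suppose $\tau>N^{-252}$. Then $F\ge N^{-3}\tau$, and homogeneity of $F$ gives
$$\xi^T\nabla_\xi q\ge2F-2N^{-13}\tau\ge F.$$
By Cauchy–Schwarz,
$$E\ge\tfrac12\sum_i\xi_ig_{\xi_i}^2\ge\frac{F^2}{2\|\xi\|_1}\ge N^{-260}.$$
So calm steps have $\tau\le N^{-252}$, and (3.11) gives (A4).

*Conclusion.* Theorem 3.7 for block 3 and monotonicity give $q(x^k)\ge\delta_3/16$ for all $k\le\rho^{M_3}$. For large $n$ we have $\rho^{M_3}\ge2^{2^{n/5}}$.

The data do not depend on $\theta$ or $\alpha$. They are rational, with a common denominator at most $N_3^C$. Multiplying $q$ by a suitable integer of size $N_3^{O(1)}$ makes them integral, gives $Q\succeq I$, and raises the gap above $1$. □

For these instances, Theorem 2.2 gives the upper bound $2^{2^{O(n)}}$. The constant step of Theorem 2.1 needs only $2^{O(n)}$ iterations.

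## 4 A Superpolynomial Lower Bound for $\gamma>\frac12$

Fix $p=2\gamma>1$ and $\theta\in(0,1)$, and use exact line search. A different mechanism is available here, because the steps grow geometrically near a vertex. We use this growth to push a variable very close to the wrong bound, and then make the steps short.

We write $\asymp$ for equality up to constant factors. The *depth* of $x_i$ is $\min\{x_i,1-x_i\}^{1-p}$. A coordinate moves *outward* if it moves toward a nearest endpoint.

If that endpoint is at distance $\xi$, an outward step replaces $\xi$ by $\xi(1-X)$, where $X=h\xi^{p-1}(1-\xi)^p|g_i|\le\theta$. This and the convexity of $x\mapsto x^{1-p}$ give the following facts.

(D1) An outward step increases the depth by an amount $\asymp h|g_i|$.

(D2) A step that increases $x_i$ decreases $x_i^{1-p}$ by at most $(p-1)h|g_i|$.

(D3) An outward coordinate would reach the boundary at a step size $\asymp\text{depth}/|g_i|$. For any other coordinate, this step size is at least of that order.

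### 4.1 Growth of the depth along a chain

With $x_0\equiv1$, consider
$$\tilde q=\sum_{j=1}^m\frac{\lambda^j}2\,(7+x_j-10x_{j-1})^2,$$
where $\lambda\le1/160$ is a small positive constant depending on $p$ and $\theta$. Additive constants in the objective are irrelevant. We have $|g_j|\le9\lambda^j$, and
$$g_j\ge\lambda^j/2\ \text{ if }x_{j-1}\le\tfrac35,\qquad g_j\le-\lambda^j/2\ \text{ if }x_{j-1}\ge\tfrac9{10}.\tag{4.1}$$

Start at $(\eta,\frac12,\dots,\frac12)$. Stage 1 begins at index $0$, and stage $j+1$ begins when $x_j$ first reaches $\frac9{10}$. Let $\phi_j$ be the value of $x_j^{1-p}$ at the beginning of stage $j$.

**Lemma 4.1.** *There is $\eta=\eta(p,\theta)>0$ such that $\phi_m\ge m^{m/C}$ for large $m$. Until $x_m$ reaches $\frac9{10}$, every step satisfies*
$$h_k=\theta\bar h,\qquad-d(x^k)^Tg(x^{k+1})\ge E_k/36.\tag{4.2}$$

*Proof.* We show inductively that in stage $j$ the coordinates before $x_j$ are at least $\frac9{10}$, those after it are at most $\frac12$, and $\phi_j\ge\phi_1$. By (4.1), the coordinates $x_1,\dots,x_j$ then increase.

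*Proof of (4.2).* Consider the trial step $\theta\bar h$. If $x_j\le\frac35$, then $x_{j+1}$ decreases. Otherwise $\bar h=O(\lambda^{-j})$, and $x_{j+1}$ moves by $O(\lambda)$. In both cases $x_{j+1}$ stays below $\frac35$. So every $g_i$ with $i\ne j+1$ keeps its sign and has modulus at least $\lambda^i/2$.

The same holds for $g_{j+1}$ unless the new $x_j$ exceeds $\frac35$. In that case $|d_{j+1}|\le4|d_j|$. Indeed, either $x_j$ moves by at least $\frac14$, or $x_j\in[\frac14,\frac9{10})$ and $|d_j|\asymp\lambda^j$. Hence the gradient $g^+$ at the trial point satisfies
$$-d^Tg^+\ge\tfrac14\sum_i\lambda^i|d_i|\ge E/36.$$
So the trial step is accepted. For $j=m$, the exceptional component is absent.

*Growth of the depth.* Let $j<m$ and $\phi=\phi_j$. Constants may now depend on $\lambda$, but not on $\eta$. Let $\Phi$ be the depth of $x_{j+1}$ when $x_j$ first exceeds $\frac35$. We claim that
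$$\Phi\ge\phi(\log\phi)^{1/C}/C.\tag{4.3}$$

We may assume $\Phi\le\phi\log\phi$. While $x_j\le\frac35$, (D3) applied to $x_{j+1}$ gives $h|g_j|\le U:=C\phi\log\phi$. The quantity $Y=Ux_j^{p-1}\ge2$ then satisfies
$$Y^+\le Y(1+Y)^{p-1}\le Y^{2p}.$$

Let $t'$ be the time elapsed in the stage. At the first index where $x_j$ has at least doubled, $Y\le(\log\phi)^C$. At that index, $t'\ge\phi\lambda^{-j}/C$ by (D2). For the next $\lfloor(\log\log\phi)/C\rfloor$ steps we still have $Y\le\sqrt\phi$, and so $x_j<\min\{\theta,\frac12\}$.

In these steps $x_j$ cannot determine $\bar h$, since it would then jump to at least $\theta$. Every other coordinate has moved outward throughout the stage. So (D1) and (D3) give $h\ge t'/C$. Each of these steps therefore multiplies $t'$ by at least $1+1/C$. Applying (D1) to $x_{j+1}$ proves (4.3).

By (D1), the steps that start with $x_j\in(\frac35,\frac9{10})$ have total length $O(\lambda^{-j})$. They change $x_{j+1}^{1-p}$ by $O(1)$. If $\eta$ is small enough, the induction closes, and
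$$\phi_{j+1}\ge\phi_j(\log\phi_j)^{1/C}\ge3\phi_j.$$
Thus $\log\phi_j\ge j$ and $\phi_m\ge((m-1)!)^{1/C}$. □

### 4.2 Making the steps short

We add one independent variable. It has no effect on the run until a chosen index, and then it starts the two-step zigzag of steepest descent studied by Akaike [1].

**Theorem 4.2.** *For every $\gamma>\frac12$ and $\theta\in(0,1)$ there are constants $C,\eta>0$ with the following property. For every sufficiently large $n$ there is a strictly convex instance of (P), with real data and $L\le C$, on which exact line search from $(\eta,\frac12,\dots,\frac12)$ satisfies*
$$q(x^k)-q^*\ge C^{-n}\qquad\text{for all }k\le n^{n/C}.$$

*Proof.* Let $m=n-1$ and $\phi=\phi_m$. For the run on $\tilde q$, write $S_k$ for $E_k$. Let $k_*$ be the first index in stage $m$ at which $x_{m-1}$ has depth at least $\sqrt\phi$.

Fix a large constant $l$. One step changes the depth of $x_{m-1}$ by at most a constant factor. So, by (D1), for $k_*-l\le k\le k_*$ the time elapsed in stage $m$ is $\asymp\lambda^{-m}\sqrt\phi$. By (D1) and (D2), all depths are then at least $\sqrt\phi/C$, and $x_m^{1-p}=(1+o(1))\phi$. Consequently, for these $k$,
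$$h_k\ge\sqrt\phi/C,\qquad S_k\ge S_{k_*}/C,\qquad S_{k_*}=O(\phi^{-1/2}).\tag{4.4}$$

Applying (D1) to $x_m$ gives $t_{k_*}=O(\lambda^{-m}\phi)\le\phi^2$. Applying it to $x_1$ then gives $S_k\ge\phi^{-C_1}$ for all $k\le k_*$, with $C_1$ independent of $l$.

Now add a variable $b$ with $b^0=\frac12$, and put
$$q=\tilde q+\tfrac\Lambda2(b-b^*)^2.$$
The steps $h_k$ of the run on $\tilde q$ are bounded below by a constant. Choose the constant $\Lambda$ so that $h_k\Lambda D_b\ge2$ for all $b\in[\frac14,\frac34]$.

Using these steps, consider the recursion
$$b^{k+1}-b^*=(1-h_k\Lambda D_b)(b^k-b^*),\qquad u_k=\Lambda|b^k-b^*|,$$
where $D_b$ is extended by zero outside $[0,1]$. The number $\max_{k\le k_*}u_k$ is continuous in $b^*$. It vanishes at $b^*=\frac12$ and is at least $\Lambda|b^*-\frac12|$. So we can choose $b^*$ for which it equals $2^p\sqrt{S_{k_*}}$. Then $b^k=\frac12+o(1)$ for $k\le k_*$, and $u_k$ is nondecreasing. Hence $u_{k_*}=2^p\sqrt{S_{k_*}}$.

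By (4.4), $u_ku_{k+1}=O(\phi^{-1/2}S_k)$ for $k_*-l\le k<k_*$. For earlier $k$, it is $O(\phi^{-l/2})$, which is $o(S_k)$ if $l>2C_1$. By (4.2), $q$ is therefore still decreasing at the end of each of these steps. Moreover, $b$ moves by $o(1)$ and does not determine $\bar h$. So exact line search on $q$ takes exactly these steps up to $k_*$.

From $k_*$ on, let $S_k$ be the contribution of $x_1,\dots,x_m$ to $E_k$, keep the definition of $u_k$, and put $\varrho_k=D_bu_k^2/S_k$. Then $\varrho_{k_*}=1+o(1)$. We show by induction that $\varrho_k\in[\frac12,2]$ for the next $\phi^{1/5}$ steps.

While this holds, $u_k=O(\phi^{-1/4})$ and
$$h^*\le\frac{1+1/\varrho_k}{\Lambda D_b}=O(1),\qquad\bar h\ge\phi^{1/4}/C.$$
So $h_k=h^*$. Such a step changes each diagonal entry of $D$, and each of $g_1,\dots,g_m$, by a factor $1+O(\phi^{-1/4})$. The exactness condition $d(x^k)^Tg(x^{k+1})=0$ gives
$$D_bu_ku_{k+1}=S_k\big(1+O(\phi^{-1/4})\big).$$
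Hence $\varrho_k\varrho_{k+1}=1+O(\phi^{-1/4})$. Over $\phi^{1/5}$ steps, all these factors accumulate to $1+o(1)$. This closes the induction.

After these steps we still have $x_m\le\frac12$ and $x_{m-1}\ge\frac9{10}$. By (4.1), raising $x_m$ to $1$ would decrease $q$ by at least $\lambda^m/4$. Lemma 4.1 and monotonicity of $q$ finish the proof. □

## 5 Conclusions

The convergence theorem of [12] extends to a bound polynomial in $n$ and $L/\varepsilon$ for the Euler scheme with a short constant step. Under exact line search with a fixed boundary fraction, no such bound exists for any exponent $\gamma\ge\frac12$. For $\gamma=\frac12$, $Q\succeq I$ and $O(n)$-bit entries, the worst-case number of long steps from the center to accuracy $1$ is $2^{2^{\Theta(n)}}$.

These are worst-case statements in exact arithmetic, with large constants. They do not conflict with the good behavior observed in [12] on random instances. We have not determined the exact order for $\gamma>\frac12$, and our constructions do not cover the model of [12] on the nonnegative orthant.
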